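# Withheld dissent stops dense teams at a sharp rate, but suitable sparse teams still recover

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansuri et al. (2026) model discussion among agents that withhold dissent at rate $c$, internalize what they state at rate $a$, and reconsider when they see disagreement. Their mean-field analysis gives a critical rate $c^*$ for overturning an incorrect majority. We analyze the same agents on finite networks, assuming independent initial answers and reconsideration that favors the correct answer. We find an explicit rate $c_\dagger\le c^*/2$ that is the exact limit of any guarantee valid for all networks. Below $c_\dagger$, every strongly connected team without a dominant agent reaches the correct consensus, except with exponentially small probability. Above $c_\dagger$, a team of $N$ agents who each read at least $C\log N$ others keeps an incorrect majority for polynomially many rounds, and a fully connected team keeps it for exponentially many. The logarithm cannot be lowered. For every $c<1$, we construct directed regular networks, with degrees ranging from a constant to order $\log N$, on which large teams reach the correct consensus from any fixed positive initial accuracy. Undirected lattices do the same when $a$ lies in an explicit interval and neighborhoods are large, or when reconsideration is almost always right. On networks, $c<c^*$ is therefore neither necessary nor sufficient for recovery.

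## 1 Introduction

Can a team talk its way out of a wrong majority when its members are reluctant to disagree? Condorcet's jury theorem shows why the question matters. If independent voters are each correct with probability $p<1/2$, a large vote is almost certainly wrong. On such tasks, a team succeeds only if its correct minority persuades the rest.

Mansuri et al. (2026) study this problem for teams of large language models (LLMs). They reduce an agent to four behaviors: withholding, internalization, reconsideration, and correction. By linearizing a mean-field map at the incorrect consensus, they show that a small correct minority grows when $c<c^*=\gamma/(\gamma+a)$, where $\gamma$ is the net correction rate. They then use $c^*$ to interpret the performance of LLM teams.

This calculation leaves open whether the team recovers. A growing minority may stall before it becomes a majority. A minority that shrinks when scattered may survive when its members hear one another. Both effects depend on who reads whom, which the mean-field map does not record.

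We show that the rate that guarantees recovery on all networks is a different one, $c_\dagger$, which is at most half of $c^*$. For two answers, independent initial beliefs with $0<p<1/2$, and $\gamma>0$, there are three regimes.

1. **Below $c_\dagger$, every network recovers**, provided that it is strongly connected and that the influence of each agent is small (Theorem 1).
2. **Above $c_\dagger$, no dense network recovers** within polynomially many rounds. Here dense means that every agent reads at least $C\log N$ others. Good expanders fail as well (Theorem 2).
3. **For every $c<1$, some sparse networks recover** when the team is large. This holds for all rates on a directed network chosen for those rates, and under further conditions on undirected lattices (Theorems 3 and 4).

The first two results meet at the same constant. Among large strongly connected teams without a dominant agent, the fully connected team therefore tolerates the least withholding. This is the usual design in multi-agent debate. The third result shows that no withholding rate below one is an obstacle on every network.

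## 2 Mathematical model

### 2.1 Agents and update rules

We use the rules of Mansuri et al. (2026), including their treatment of ties. Agent $i$ has a private belief $z_i\in\{0,1\}$ and a public statement $y_i\in\{0,1\}$, where $1$ is correct. At round $0$ we have $y_i=z_i$, and the agents are correct independently with probability $p\in(0,1)$.

Agent $i$ reads a fixed set $\mathcal O_i$ of $q_i\ge1$ other agents. Let $\xi_i$ be the fraction of correct statements that it reads, and let $d_i=|\xi_i-z_i|$ be the dissent that it faces. In each round, all agents update simultaneously and independently.

- If $d_i>1/2$, the agent withholds with probability $c$. It then states $1-z_i$ and adopts this answer with probability $a$.
- An agent that does not withhold states $z_i$. With probability $\rho d_i$ it then draws a new belief, which is correct with probability $r$.

Throughout, $0<c<1$, $0<a\le1$, $0<\rho\le1$, and $1/2<r\le1$. We call these four numbers the rates and write
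$$u=\rho r,\qquad v=\rho(1-r),\qquad \gamma=u-v>0 .$$
A consensus is a state in which all beliefs and statements are equal. Both consensus states are absorbing.

An agent that reads a fraction $x$ of correct statements gains the correct belief with probability $g(x)$, or loses it with probability $h(x)$, where
$$
\begin{aligned}
g(x)&=ux+c\,(a-ux)\,\mathbf 1\{x>\tfrac12\},\\
h(x)&=v(1-x)+c\,\bigl(a-v(1-x)\bigr)\,\mathbf 1\{x<\tfrac12\}.
\end{aligned}\tag{1}
$$
Put $\kappa=g+h$ and $\zeta=g/\kappa$. If a fraction $Z$ of such agents hold the correct belief, the expected fraction one round later is
$$F(Z,x)=(1-Z)\,g(x)+Z\,(1-h(x))=Z+\kappa(x)\bigl(\zeta(x)-Z\bigr).\tag{2}$$
Thus $\zeta(x)$ is the stationary belief accuracy under a constant input $x$.

### 2.2 Critical withholding rates

For $\theta\in[1/2,1]$, define
$$c_\theta=\frac{\theta\gamma}{a+u-\theta v},\qquad\qquad c_\dagger=c_{1/2}=\frac{\gamma}{2a+2u-v}.\tag{3}$$
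The rate $c_\theta$ increases with $\theta$, and $c_1=c^*$. Since $2u-v\ge2\gamma$, we have $c_\dagger\le c^*/2$, with equality exactly when $r=1$.

The two end values answer different questions. Agents with a constant input $x<1/2$ state the correct answer at the stationary rate $(1-c)\zeta(x)$. This output exceeds the input for small $x$ when $c<c^*$. It still exceeds the input as $x\uparrow1/2$ when $c<c_\dagger$. Thus $c^*$ concerns the first step of a recovery, and $c_\dagger$ concerns the last step before the majority changes.

## 3 Results

All proofs are in Appendix A.

### 3.1 Recovery on every network

Let $P_{ij}=\mathbf 1\{j\in\mathcal O_i\}/q_i$. On a strongly connected network, $P$ has a unique stationary distribution $\pi$. We define the effective team size $N_{\rm eff}=1/\max_i\pi_i$. It equals $N$ if every agent reads, and is read by, the same number of agents. It is always at least $\min_iq_i$.

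**Theorem 1.** *Consider any strongly connected directed network. Let $\theta\in[1/2,1]$ satisfy $\theta\le(\lfloor q_i/2\rfloor+1)/q_i$ for every $i$; the choice $\theta=1/2$ is always allowed. If $c<c_\theta$, the team reaches a consensus in expected time at most $C\max_i q_i/\pi_i$, and*
$$\Pr(\text{the consensus is correct})\ \ge\ \max\bigl\{\,p,\ 1-e^{-b\,p\,N_{\rm eff}}\bigr\}.$$
*The constants $b,C>0$ depend only on the rates and $\theta$.*

The theorem applies to small teams as well as large ones. When $p<1/2$, a strict majority of the initial answers is correct with probability less than $p$. To see this, compare the probabilities of $k$ and $N-k$ correct answers. Under the conditions of Theorem 1, discussion run to consensus therefore beats majority voting at every team size. For five fully connected agents, as in most experiments of Mansuri et al., one may take $\theta=3/4$.

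The proof treats a correct belief as a stock worth $w$ correct statements. For a suitable $w$, every agent in every situation returns, in expectation, at least as much as it reads. Summing over agents with the weights $\pi_i$ removes the network from the calculation.

### 3.2 Failure on dense networks

We say that the *vote stands* through round $T$ if, in every round $0,\dots,T$, the fraction of correct statements lies strictly on the same side of $1/2$ as $p$.

**Theorem 2.** *Let $c>c_\dagger$ and $p\ne1/2$. There is $\varepsilon>0$, depending only on the rates and $p$, with the following properties.*

*(a) On any network with $q_i\ge q$ for all $i$, the vote stands through round $T$ with probability at least $1-2(N+1)(T+1)e^{-2\varepsilon^2q}$.*

*(b) On an undirected regular network where all but one of the eigenvalues of $P$ have modulus at most $\varepsilon^{3/2}$, the vote stands through round $T$ with probability at least $1-2(T+1)e^{-2\varepsilon^2N}$.*

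By (a), for every $k$ there is $C$ such that degrees of at least $C\log N$ keep the vote standing for $N^k$ rounds with high probability. On the complete graph it stands for $e^{\Omega(N)}$ rounds. The constant $c_\dagger$ in Theorem 1 therefore cannot be improved. It is the common threshold of all strongly connected dense networks, whatever their structure.

### 3.3 Recovery above the threshold

Theorem 2 says nothing about networks that are both sparse and slowly mixing. We build such networks from rooms of $n$ agents.

A *layout* is a directed graph in which each room reads $D$ other rooms and is read by $D$ rooms. We consider two ways of reading.

- Under *full reading*, an agent reads all $Dn$ agents in those rooms. This gives a fixed regular network of the kind defined in Section 2.1.
- Under *sampled reading*, an agent draws $q$ of these statements with replacement, afresh in each round, where $q\ge3$ is a fixed odd number. This is the sampling rule of the mean-field model, restricted to nearby rooms.

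In the *torus layout* of dimension $\nu$ and range $R$, the rooms are the points of $(\mathbb Z/m)^\nu$, and each reads the other rooms within $\ell^\infty$ distance $R$. This layout is undirected. The *relay layout*, defined in Appendix A.5, is a ring of directed cycles in which adjacent cycles exchange some of their statements. In both families, $D$ stays fixed as the number of rooms grows.

**Theorem 3.** *Fix the rates and $p$. Consider either of the following cases.*

*(a) The rates are arbitrary, reading is full, and the layout is a relay layout whose parameters are chosen for the rates.*

*(b) The rates satisfy $u/2\le a\le1-u/2$, reading is full or sampled, and the layout is a torus of any fixed dimension with a fixed, sufficiently large range.*

*There are $n_0$ and $\delta>0$ such that the team is in the correct consensus at round $2N$ with probability tending to one as $N\to\infty$, uniformly over room sizes $n_0\le n\le\delta\log N$.*

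Part (a) holds for every $c<1$ and allows degrees of order $\log N$. The order of the degree bound in Theorem 2(a) is therefore optimal.

The theorem rests on a symmetry. Withholding and internalization treat the two answers alike, so their effects balance where a correct region meets an incorrect one. Correction does not treat them alike, and it moves the border. A large team contains an entirely correct patch by chance, and this patch spreads.

Mansuri et al. estimate $r$ to be close to one for the LLMs that they test. If $r$ is close enough to one, large neighborhoods are unnecessary.

**Theorem 4.** *Place one agent at each site of $(\mathbb Z/m)^\nu$, reading its $2\nu$ nearest neighbors. For every $\nu\ge1$ and all $c,a,\rho$, there are $r_0<1$ and $C$ such that the following holds. For every $r\ge r_0$ and fixed $p>0$, the team is in the correct consensus at round $CN$ with probability tending to one as $m\to\infty$.*

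Table 1 applies the results to the rates used for the phase diagram of Mansuri et al.

| Setting | Outcome for $p<1/2$ |
|---|---|
| Any strongly connected network with $N_{\rm eff}\to\infty$ | Recovers if $c<1/4$ |
| Large fully connected team | Stays wrong for exponentially long if $c>1/4$ |
| Five fully connected agents, run to consensus | Beats voting if $c<9/23$ |
| Mean-field limit (Mansuri et al.) | A small correct minority grows if $c<6/11$ |
| Large torus of rooms, even with $q=3$ sampled statements | Recovers at any given $c<1$, for suitable $R$ and $n$ |

*Table 1. Outcomes for $a=0.5$, $\rho=1$, and $r=0.8$.*

## 4 Related Work

Several recent theories compare discussion with voting. Choi et al. (2025) model debate as a martingale, and Zhang et al. (2026) give a condition for positive drift in one round. Bauer and Haret (2026) prove a jury theorem for deliberating jurors, and Braha and de Aguiar (2026) study majority correctness under social influence. The previous result for the withholding model is the mean-field analysis of Mansuri et al. (2026). Our theorems agree with their linearization and show that it does not decide recovery on networks. Benefits of sparse communication appear in the simulations of Zollman (2007) and the LLM experiments of Li et al. (2024).

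Biased majority dynamics has been studied without private beliefs. Mukhopadhyay et al. (2020) analyze it on the complete graph. Anagnostopoulos et al. (2020) show that density slows the adoption of a superior opinion. Cruciani et al. (2020) find a common threshold on all graphs of superlogarithmic degree, and our proof of Theorem 2(a) uses concentration in the same way. In these last two models, the favored opinion appears spontaneously and eventually wins on every finite graph. Here it can be lost for good. The function in our proof of Theorem 1 has the form of the martingale of the concealed voter model (Gastner et al., 2018). The new point is that one weight makes it a submartingale for a nonlinear rule on every network, exactly up to the threshold of the complete graph.

The spread of a favored convention from a local patch goes back to Ellison (1993) and Morris (2000). Tessone et al. (2004) observe numerically that locality removes a threshold in a model of minority opinion spreading. The closest result to Theorem 3(b) is due to Pęski (2021), who shows that an area criterion selects the equilibrium of random-utility coordination games on lattices. We use his potential in Appendix A.6; it also appears in the theory of spatially coupled codes (Yedla et al., 2014). The passage from deterministic growth to a random system follows the tradition of block arguments (Bramson and Gray, 1991; Durrett and Neuhauser, 1994). The cubes in the proof of Theorem 4 are cohesive sets in the sense of Morris.

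The results on conventions assume that more support for an action always encourages it. This can fail for our agents, because an agent that withholds does not reconsider. The relay construction covers these non-monotone rates as well.

## 5 Discussion

The withholding that a team tolerates depends on its network. The rate $c_\dagger$ is safe on every strongly connected network without a dominant agent, dense networks tolerate no more, and suitable sparse networks tolerate any given rate below one. Since $c_\dagger$ depends only on $a$, $u$, and $v$, it can be computed from the posterior that Mansuri et al. already estimate from conversation logs.

The results have several limits. Theorems 3 and 4 rely on a rare initial patch, so they may need very large teams. Theorem 1 concerns discussion run to consensus, not a budget of a few rounds. Theorem 2 does not identify the consensus reached after its time horizon, and we do not treat $c=c_\dagger$. We keep the premises of the model, which has two answers, reconsideration proportional to dissent, and no exchange of evidence. We also leave open whether the square lattice recovers for every $r>1/2$.

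## AI use statement

An AI system produced the results and the text. The paper reports no experiments, and no proof relies on numerical computation.

## A Details of the mathematical model

A prime denotes the value in the next round. We use Hoeffding's (1963) inequality: an average of $n$ independent $[0,1]$-valued variables exceeds its mean by $\varepsilon$ with probability at most $e^{-2\varepsilon^2n}$, and the same bound holds for falling short.

### A.1 Proof of Theorem 1

For $w>0$, put
$$V=\sum_i\pi_i\,(y_i+wz_i),\qquad \Delta_i=y_i'-\xi_i+w(z_i'-z_i).$$
Stationarity of $\pi$ gives $\sum_i\pi_i\xi_i=\sum_i\pi_iy_i$, so $V'-V=\sum_i\pi_i\Delta_i$. Given the current state, the $\Delta_i$ are independent, with the following means.

| Belief | Dissent | $\mathbb E\Delta_i$ |
|---|---|---|
| $z_i=0$ | $d_i\le1/2$ | $(wu-1)\,d_i$ |
| $z_i=0$ | $d_i>1/2$ | $(1-c)(wu-1)\,d_i+c(1-d_i)+wca$ |
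| $z_i=1$ | $d_i\le1/2$ | $(1-wv)\,d_i$ |
| $z_i=1$ | $d_i>1/2$ | $\bigl(1-w(1-c)v\bigr)d_i-c(1+wa)$ |

In the last row $d_i\ge\theta$, so the mean is at least
$$\Bigl[1-w(1-c)v-\frac{c(1+wa)}{\theta}\Bigr]d_i .$$
At $w=1/u$ the bracket equals $[\theta\gamma-c(a+u-\theta v)]/(\theta u)$, which is positive because $c<c_\theta$. At this value we also have $1-wv>0$. Taking $w$ slightly larger than $1/u$ therefore gives $\mu>0$ such that, in every state,
$$\mathbb E\Delta_i\ge\mu d_i .\tag{4}$$

**Consensus.** Since $0\le V\le1+w$, summing (4) over time gives
$$\mathbb E\sum_{t\ge0}\sum_i\pi_id_i(t)\le(1+w)/\mu .$$
Call a round quiet if every $d_i$ is zero. Every other round contributes at least $\min_i\pi_i/q_i$ to this sum. The expected number of rounds that are not quiet is thus at most $\frac{1+w}{\mu}\max_iq_i/\pi_i$.

After a quiet round, each statement equals its speaker's belief. If the next round is also quiet, each agent shares the belief of everyone it reads, and strong connectivity gives a consensus. This proves the bound on the expected time.

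**Accuracy.** By (4), $V$ is a bounded submartingale. It starts with mean $(1+w)p$ and ends at $0$ or $1+w$. The consensus is therefore correct with probability at least $p$.

For the exponential bound, write $\Delta_i=(y_i'-z_i)+(z_i-\xi_i)+w(z_i'-z_i)$. Each of the events $y_i'\ne z_i$ and $z_i'\ne z_i$ has probability at most $2d_i$. Hence $\mathbb E\Delta_i^2\le C_1d_i$ with $C_1=9+6w^2$. Also $|\Delta_i|\le1+w$.

Let $\lambda=\min\{\mu/C_1,\,1/(1+w)\}$ and $\lambda_i=\lambda N_{\rm eff}\pi_i\le\lambda$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{-\lambda_i\Delta_i}\le1-\lambda_i\mu d_i+\lambda_i^2C_1d_i\le1 .$$
By independence, $e^{-\lambda N_{\rm eff}V}$ is a supermartingale. It equals one at the incorrect consensus, so
$$\Pr(\text{incorrect consensus})\le\prod_i\Bigl(1-p\bigl(1-e^{-\lambda_i(1+w)}\bigr)\Bigr)\le e^{-p\lambda N_{\rm eff}/2}.$$
The last step uses $1-e^{-x}\ge x/2$ on $[0,1]$. ∎

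### A.2 Proof of Theorem 2

First let $p<1/2$. The condition $c>c_\dagger$ is equivalent to
$$(1-c)\,u<\tfrac12u+ca+\tfrac12(1-c)v,\tag{5}$$
which says that $(1-c)\lim_{x\uparrow1/2}\zeta(x)<1/2$. We may therefore choose $x_0\in(p,1/2)$ with $(1-c)\zeta(x_0)<x_0$. Then choose $z_0<1$ with
$$\max\{\zeta(x_0),x_0\}<z_0<\frac{x_0}{1-c}.$$

On $[0,1/2)$, $g$ is nondecreasing and $h$ is nonincreasing. Hence $F(Z,x)\le F(Z,x_0)$ for $x\le x_0$. The function $F(\cdot,x_0)$ is affine, with $F(0,x_0)=ux_0<z_0$ and, by (2), $F(z_0,x_0)<z_0$. So there is $\varepsilon>0$ such that
$$\max\{p,(1-c)z_0\}\le x_0-3\varepsilon,\qquad \max\Bigl\{p,\max_{0\le Z\le z_0}F(Z,x_0)\Bigr\}\le z_0-3\varepsilon .\tag{6}$$
An agent with $\xi_j\le x_0$ satisfies
$$\mathbb Ey_j'=(1-c)z_j,\qquad\mathbb Ez_j'\le F(z_j,x_0).\tag{7}$$
Call a set of agents *low* if its average statement is at most $x_0-\varepsilon$ and its average belief is at most $z_0$.

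**Part (a).** Consider the sets $\mathcal O_1,\dots,\mathcal O_N$ and the whole team. Each has at least $q$ members. If all are low, then (7) holds for every agent. By (6), the two averages over each set then have next-round means at least $2\varepsilon$ below their limits. The same is true at round $0$. Hoeffding's inequality and a union bound over sets, averages, and rounds prove (a).

**Part (b).** Suppose that the whole team is low, and let $Y$ be its average statement. The spectral assumption gives $\frac1N\sum_i(\xi_i-Y)^2\le\varepsilon^3$. Thus at most a fraction $\varepsilon$ of the agents have $\xi_i>x_0$. These agents add at most $\varepsilon$ to the averages of the bounds in (7). The two team averages therefore have next-round means at least $\varepsilon$ below their limits, and Hoeffding's inequality proves (b).

For $p>1/2$, exchange the two answers, which exchanges $u$ and $v$. The argument above needs (5) but does not otherwise use $u>v$. After the exchange, (5) reads $(1-c)v<\frac12v+ca+\frac12(1-c)u$, which is true. ∎

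### A.3 From local growth to consensus

We measure distance in the undirected graph underlying a layout, and write $B(o,t)$ for the ball of radius $t$ around room $o$. Our layouts are connected and satisfy
$$|B(o,t)|\le\mathrm{vol}(t):=C_0(1+t)^\nu,$$
with constants independent of the number of rooms.

Give each room $o$ a set of rooms $\mathcal H(o)$ with $o\in\mathcal H(o)\subseteq B(o,L)$, where $L$ is a constant. Call $o$ *settled* if every agent in $\mathcal H(o)$ has $y=z=1$.

**Lemma 1.** *For every $b>0$ there is $T_0=T_0(b,C_0,\nu,L)$ with the following property. Let $T\ge\max\{T_0,n\}$. Suppose that, from any state in which a room $o$ is settled, each room of $B(o,1)$ is settled $T$ rounds later with probability at least $1-e^{-bT}$. Then the team is in the correct consensus at round $2TN/n$ with probability tending to one as $N\to\infty$. The convergence is uniform over $n\le\delta\log N$, where $\delta=\delta(p,C_0,\nu,L)>0$.*

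*Proof.* Let $J=N/n$ be the number of rooms.

**An initial patch.** Let $s\ge0$ be the largest integer with $p^{\,n\,\mathrm{vol}(L+s)}\ge N^{-1/2}$. It exists if $\delta$ is small, and maximality gives $\max\{n,s\}\to\infty$. The layout contains at least $J/\mathrm{vol}(2L+2s)=\Omega(N/\log N)$ disjoint balls of radius $L+s$. Each is entirely correct at round $0$ with probability at least $N^{-1/2}$, independently of the others. With probability tending to one, one of them is entirely correct.

Condition on such an initial state, and let $o_*$ be the center of that ball. All rooms of $B(o_*,s)$ are settled at round $0$.

**Backward paths.** We observe the team every $T$ rounds and call round $kT$ step $k$. For $o\ne o_*$, let $o^-$ be a fixed neighbor that is closer to $o_*$. Put $o_*^-=o_*$. Call $(o,k)$ a *failure* if $o^-$ is settled at step $k-1$ and $o$ is unsettled at step $k$. Given the history up to step $k-1$, this has probability at most $e^{-bT}$. Therefore $f$ specified failures at distinct steps have joint probability at most $e^{-bTf}$.

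Take $T_0\ge L$. A correct believer who reads only correct statements remains correct and says so. Consequently, if $o$ is unsettled at step $k$, some room of $B(o,2T)$ was unsettled at step $k-1$.

Suppose that some room is unsettled at step $2J$. We trace unsettled rooms $o_{2J},\dots,o_0$ backward from it. If $o_k^-$ is unsettled at step $k-1$, we set $o_{k-1}=o_k^-$. Otherwise $(o_k,k)$ is a failure, and we jump to a room of $B(o_k,2T)$ that is unsettled at step $k-1$. There are two cases.

- *The path avoids $o_*$.* Let $f$ be its number of jumps. Every other step lowers the distance to $o_*$ by one, so $0\le J-(2J-f)+2Tf$. Hence $f\ge J/(3T)$, and the path has length at most $6Tf$.
- *The path visits $o_*$.* Keep only the part $o_k,\dots,o_0$, where $k\ge1$ is the smallest index with $o_k=o_*$. Let $f$ be its number of jumps. Its first step is a jump, and $s<\mathrm{dist}(o_0,o_*)\le2Tf-(k-f)$. Hence $f\ge\max\{1,s/(2T)\}$ and $k\le3Tf$.

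**Counting.** A path from a given room is determined by its length, the times of its jumps, and their targets. The number of paths with $f$ jumps and length at most $6Tf$ is therefore at most
$$6Tf\cdot(6eT)^f\cdot\mathrm{vol}(2T)^f\le e^{bTf/2},$$
if $T_0$ is large. We sum over $f$, and in the first case over the starting room. The probability that some room is unsettled at step $2J$ is at most
$$2Je^{-bJ/6}+2e^{-(b/2)\max\{T,\,s/2\}} .$$
Both terms tend to zero. If all rooms are settled, the team is in the correct consensus. ∎

### A.4 A deterministic criterion for local growth

Let $Q$ be the matrix that averages over the $D$ rooms read by each room. Let $Y_o$ and $Z_o$ be the average statement and belief in room $o$, and put $X=QY$.

Under full reading, put $M(x)=\mathbf 1\{x>1/2\}$. Under sampled reading, let $\xi\sim\mathrm{Bin}(q,x)/q$ and put $M(x)=\Pr(\xi>1/2)$. In that case we also replace $g(x)$ and $h(x)$ by $\mathbb Eg(\xi)$ and $\mathbb Eh(\xi)$, and define $\kappa$, $\zeta$, and $F$ from these averages. In both cases, given the current state,
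$$\mathbb EY_o'\ge(1-c)Z_o+cM(X_o),\qquad\mathbb EZ_o'=F(Z_o,X_o).\tag{8}$$
From (1),
$$\kappa(x)\ge\kappa_0:=\min\{ca,\rho/2\}\ \text{ for all }x,\qquad \kappa(x)\ge(1-c)\rho/2\ \text{ for }x\ge\tfrac12 .\tag{9}$$
The second bound follows from $\kappa(x)\ge(1-c)(ux+v(1-x))$.

The function $F$ need not be monotone in either argument. We therefore use the lower envelopes
$$\underline\zeta(x)=\inf_{x\le x'\le1}\min\{\zeta(x'),\,1-h(x')\},\qquad \Phi(x)=(1-c)\,\underline\zeta(x)+cM(x).$$
The function $\Phi$ is nondecreasing, and $\Phi(0)=0$. For all $x'\ge x$ and $Z\in[0,1]$,
$$\bigl(\underline\zeta(x)-F(Z,x')\bigr)_+\le(1-\kappa_0)\bigl(\underline\zeta(x)-Z\bigr)_+ .\tag{10}$$
If $\kappa(x')\le1$, this follows from (2). If $\kappa(x')>1$, then $F(Z,x')\ge F(1,x')=1-h(x')\ge\underline\zeta(x)$.

We also need the last errors to disappear. Consider
$$\Gamma=\begin{pmatrix}\omega&1-c\\ v+\omega&1-(1-c)\rho/2\end{pmatrix}.$$
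At $\omega=0$ its spectral radius is below one, because $v<\rho/2$. Fix $\omega>0$ for which this remains true. Then fix $\eta\in(0,1/2]$ such that $1-M(x)\le\omega(1-x)$ for $x>1-\eta$. Under full reading we take $\eta=1/2$. Under sampled reading such an $\eta$ exists because $1-M(x)=O((1-x)^2)$.

We have $1-F=(1-\kappa)(1-Z)+h$, and $h(x)\le v(1-x)+1-M(x)$ for $x>1/2$. With (8) and (9), this gives the entrywise bound
$$\mathbb E\begin{pmatrix}1-Y_o'\\1-Z_o'\end{pmatrix}\le\Gamma\begin{pmatrix}1-X_o\\1-Z_o\end{pmatrix}\qquad\text{whenever }X_o>1-\eta .\tag{11}$$

A *profile* is a function $U$ from rooms to $[0,1]$. For $\varepsilon>0$, define the order-preserving map
$$\Lambda U=\Psi(QU),\qquad\Psi(x)=(\Phi(x)-\varepsilon)_+ .$$

**Lemma 2.** *Suppose that there are $\varepsilon>0$ and integers $K,L\ge1$, independent of the number of rooms, and a profile $U^o$ for each room $o$, such that:*

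- *(P1) $U^o$ vanishes outside $B(o,L)$, and $U^o\le\Lambda U^o$;*
- *(P2) $\Lambda^KU^o\ge U^{i}$ for every $i\in B(o,1)$;*
- *(P3) $(QU^o)(o)>1-\eta$.*

*Then there is $b>0$ such that the hypothesis of Lemma 1 holds with $\mathcal H(o)=B(o,L)$ and $T=n$, for all sufficiently large $n$.*

*Proof.* Start from any state in which $o$ is settled. Let $E$ be the event that, in rounds $1,\dots,n$ and in every room of $B(o,2n)$, neither average falls more than $\varepsilon\kappa_0/4$ below its conditional mean. Hoeffding's inequality gives
$$\Pr(E^c)\le2n\,\mathrm{vol}(2n)\,e^{-\varepsilon^2\kappa_0^2n/8}.$$

**The correct region grows.** Work on $E$, and choose an integer $\tau\ge1$ with $(1-\kappa_0)^{\tau-1}\le\varepsilon/2$. Suppose that a room $i\in B(o,2n)$ has $X_i\ge x$ in rounds $t_0,\dots,t$, where $t<n$. Iterating (10) gives
$$\bigl(\underline\zeta(x)-Z_i(t)\bigr)_+\le(1-\kappa_0)^{t-t_0}\bigl(\underline\zeta(x)-Z_i(t_0)\bigr)_++\varepsilon/4 .$$
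By (8), it follows that
$$Y_i(t+1)\ge\Psi(x)\qquad\text{if }Z_i(t_0)=1\text{ or }t+1\ge t_0+\tau .\tag{12}$$

The first alternative in (12), together with (P1) and induction on $t$, gives $Y(t)\ge U^o$ for all $t\le n$. The second alternative and induction on $k$ then give
$$Y(t)\ge\Lambda^kU^o\qquad\text{for }k\tau\le t\le n .$$
This uses only rooms of $B(o,2n)$, because $\Lambda^kU^o$ vanishes outside $B(o,L+k)$.

Put $j=\lfloor n/(2K\tau)\rfloor$. By (P2), $\Lambda^{Kj}U^o\ge U^i$ for every $i\in B(o,j)$. By (P3), on $E$,
$$X_i(t)>1-\eta\qquad\text{for all }i\in B(o,j)\text{ and }n/2\le t\le n .\tag{13}$$

**The remaining errors disappear.** Put $t_1=n-(j-L-1)$, which lies in $[n/2,n]$ for large $n$. For $t_1\le t\le n$, let $G_t$ be the event that $X_i(t')>1-\eta$ for all $i\in B(o,j)$ and $t_1\le t'<t$. Define
$$e_t=\begin{pmatrix}\max_i\mathbb E\bigl[\mathbf 1_{G_t}(1-Y_i(t))\bigr]\\[2pt] \max_i\mathbb E\bigl[\mathbf 1_{G_t}(1-Z_i(t))\bigr]\end{pmatrix},$$
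where both maxima run over $B(o,L+1+n-t)\subseteq B(o,j)$.

The event $G_{t+1}$ is contained in $G_t$ and is determined at round $t$. Also, $1-X_i$ is an average of $1-Y$ over rooms adjacent to $i$. Thus (11) gives $e_{t+1}\le\Gamma e_t$. Since $n-t_1$ grows linearly in $n$, both entries of $e_n$ are exponentially small in $n$.

By (13), $E\subseteq G_n$. Markov's inequality bounds the probability of any incorrect belief or statement in $B(o,L+1)$ at round $n$ by
$$\Pr(E^c)+n\,\mathrm{vol}(L+1)\,\|e_n\|_1 .$$
This is at most $e^{-bn}$ for some $b>0$ and all large $n$. If there is no such error, every room of $B(o,1)$ is settled. ∎

With $T=n$, the round in Lemma 1 is $2N$. To prove Theorem 3, it remains to construct the profiles.

### A.5 Relay layouts and the proof of Theorem 3(a)

Reading is full, so $\eta=1/2$. We need two properties of $\Phi$ that hold for all rates.

First, on $(1/2,1]$ both $\zeta$ and $1-h$ are nondecreasing, and $h(x)=v(1-x)$. On this interval, therefore,
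$$1-\underline\zeta=\frac{h}{\min\{\kappa,1\}} .\tag{14}$$
With (9), this gives
$$1-\Phi(x)\le\beta\,(1-x)\quad\text{for }x>\tfrac12,\qquad\text{where }\beta=2(1-r)<1 .\tag{15}$$

Second, $\zeta$ increases continuously from $0$ on $[0,1/2)$. It is at least $(1-c)u/4$ on $[1/2,1]$, and $1-h\ge(1-c)(1-v)$ everywhere. Hence $\underline\zeta=\zeta$ near $0$. Using (14) and $\kappa(1)=ca+(1-c)u\le1$ as well, we find that as $x\downarrow0$,
$$\Phi(x)=\frac{(1-c)\,u\,x}{ca+(1-c)v}+O(x^2),\qquad 1-\Phi(1-x)=\frac{(1-c)\,v\,x}{ca+(1-c)u}+O(x^2).$$
Since $u>v$, we have $\Phi(x)+\Phi(1-x)>1$ for all small $x>0$, and $\Phi$ is continuous at both points. In words, a small exchange between a correct group and an incorrect group creates more correct statements than it destroys.

**Constants.** Choose an even $D\ge4$ large enough that this holds at $x=1/D$. By continuity, choose $\alpha<1$ and then $\varepsilon>0$ such that
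$$\alpha\bigl(1-\tfrac1D\bigr)>\tfrac12,\qquad\Phi\bigl(\tfrac\alpha D\bigr)+\Phi\bigl(\alpha(1-\tfrac1D)\bigr)>1+2\varepsilon,\qquad\varepsilon<(1-\beta)(1-\alpha).$$
Define
$$\alpha_1=\Psi\bigl(\alpha(1-\tfrac1D)\bigr),\quad\tilde\alpha_1=\Psi\bigl(\tfrac\alpha D\bigr),\quad\alpha_2=\Psi\Bigl(\frac{\alpha_1+\tilde\alpha_1}2\Bigr),\quad\alpha_{s+1}=\Psi(\alpha_s)\ \ (s\ge2).$$
Then $(\alpha_1+\tilde\alpha_1)/2>1/2$. By (15), $1-\Psi(x)\le\beta(1-x)+\varepsilon<1/2$ for $x>1/2$. So every $\alpha_s$ exceeds $1/2$, and $\limsup_s(1-\alpha_s)\le\varepsilon/(1-\beta)<1-\alpha$. Fix $S\ge3$ with $\alpha_S\ge\alpha$.

**The layout.** There are lanes $j\in\mathbb Z/2m$ and stages $s\in\mathbb Z/2S$. Each pair $(j,s)$ is a group of $D$ rooms, labeled $1,\dots,D$. In stages $1,\dots,S$, lanes $2i$ and $2i+1$ are partners. In stages $S+1,\dots,2S$, lanes $2i-1$ and $2i$ are partners.

A room of group $(j,s)$ reads $D$ rooms of stage $s-1$. It takes labels $1,\dots,k_s$ from its stage-$s$ partner lane and the other labels from its own lane, where
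$$k_1=k_{S+1}=1,\qquad k_2=k_{S+2}=D/2,\qquad k_s=0\ \text{ otherwise}.$$
Each room is read by exactly $D$ rooms. The layout is connected, and its balls grow at most linearly. In each half of a lap, the first stage makes a small exchange, the second pools the two lanes, and the others amplify the resulting majority.

**The profiles.** For a lane $j$, define $U^j$ to be constant on groups, as follows.

- It equals $\alpha$ on $(j,0)$ and $(j,S)$.
- At stages $1$ and $S+1$, it equals $\alpha_1$ on lane $j$ and $\tilde\alpha_1$ on the partner lane.
- At stages $s$ and $S+s$ with $2\le s<S$, it equals $\alpha_s$ on lane $j$ and on the partner lane.
- It vanishes elsewhere.

Use $U^j$ for every room of lane $j$. Its support has diameter $O(S)$. The definitions of the $\alpha_s$, together with $\alpha_S\ge\alpha$, give $U^j\le\Lambda U^j$. They also give $QU^j>1/2$ throughout lane $j$. This proves (P1) and (P3).

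For (P2), note that $\Lambda^kU^j$ is nondecreasing in $k$. Let $j'$ be the partner of $j$ in stages $1,\dots,S$. Then $\Lambda U^j\ge\alpha$ on $(j',S)$. A further $S$ applications of $\Lambda$ produce the values of $U^{j'}$ in stages $S+1,\dots,2S$, including $\alpha$ on $(j',0)$. Another $S$ applications produce the remaining values. So $\Lambda^{2S+1}U^j\ge U^{j'}$, and the other partner is symmetric. Adjacent rooms lie in the same lane or in partner lanes, so (P2) holds with $K=2S+1$.

Lemmas 1 and 2 now prove Theorem 3(a). ∎

### A.6 Torus layouts and the proof of Theorem 3(b)

**Lemma 3.** *Let $u/2\le a\le1-u/2$. Under either way of reading, $\Phi(x)>x$ for $1/2<x<1$, and*
$$\int_y^1\bigl(\Phi(x)-x\bigr)\,dx>0\qquad\text{for every }y\in[0,1).\tag{16}$$

*Proof.* In (1), the condition $a\ge u/2$ makes $g$ nondecreasing and $h$ nonincreasing. The condition $a\le1-u/2$ gives $\kappa\le1$. Binomial averaging preserves these properties. Thus $\zeta$ is nondecreasing and $\zeta\le1-h$, so $\underline\zeta=\zeta$.

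Equation (1) also gives $g(x)-h(1-x)\ge(1-c)\gamma x$, and averaging preserves this too. For $0<x<1$, it follows that $g(x)g(1-x)>h(x)h(1-x)$. Equivalently, $\zeta(x)+\zeta(1-x)>1$. Since $M(x)+M(1-x)=1$ for $x\ne1/2$,
$$\Phi(x)+\Phi(1-x)>1\qquad\text{for }0<x<\tfrac12 .\tag{17}$$

Now let $1/2<x<1$. Under full reading, $\Phi(x)>x$ follows from (15). Under sampled reading, write $M=M(x)$ and put
$$
\begin{aligned}
A_1&=x-cM,& m_1&=\mathbb E\bigl[(1-\xi)\mathbf 1\{\xi>\tfrac12\}\bigr],\\
A_0&=1-x-c(1-M),& m_0&=\mathbb E\bigl[\xi\,\mathbf 1\{\xi<\tfrac12\}\bigr].
\end{aligned}
$$
Then $A_0+A_1=1-c$, so $\Phi(x)>x$ is equivalent to $A_0g>A_1h$. Moreover,
$$g=uA_1+caM+cum_1,\qquad h=vA_0+ca(1-M)+cvm_0 .$$

Let $\sigma=x/(1-x)$. Pairing the binomial outcomes $k$ and $q-k$ gives $M\ge\sigma(1-M)$ and $m_1\ge\sigma m_0$. In particular $M\ge x$, so $A_0>0$ and $A_1\le\sigma A_0$. If $A_1\le0$, then $A_0g>A_1h$ is immediate. Otherwise,
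$$A_0g-A_1h=\gamma A_0A_1+ca\bigl(A_0M-A_1(1-M)\bigr)+c\bigl(uA_0m_1-vA_1m_0\bigr)>0,$$
because the first term is positive and the other two are nonnegative.

This proves $\Phi(x)>x$, and hence (16) for $y\ge1/2$. For $y<1/2$, the integral over $[y,1-y]$ is positive by (17), and the integral over $[1-y,1]$ is nonnegative. ∎

**A potential.** Extend $\Psi$ by zero to negative arguments, and put $\psi(x)=\Psi(x-2\varepsilon)$. For $y\in[0,1]$, define
$$I(y)=y-\int_0^1\min\{\psi(x),y\}\,dx,\qquad W(y)=\tfrac12y^2-I(y).$$
As $\varepsilon\to0$, we have $\psi\to\Phi$ in $L^1[0,1]$ and $\psi(1)\to1$. Hence $W$ converges uniformly to the continuous function $W_0$ defined with $\Phi$ in place of $\psi$. For $y<1$, Lemma 3 gives
$$W_0(1)-W_0(y)=\int_0^1(\Phi(x)-y)_+\,dx-\frac{(1-y)^2}2\ \ge\ \int_y^1(\Phi(x)-x)\,dx>0 .$$
We can therefore fix $\varepsilon$ so small that
$$W(\psi(1))>W_*:=\max_{0\le y\le1-\eta}W(y).\tag{18}$$
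Let $R$ be any integer with $R\ge1/\varepsilon$.

**A profile that supports itself.** Work first on $\mathbb Z^\nu$. For a finite box $\mathcal B$, let $U$ maximize the continuous function
$$\mathcal E(U)=\tfrac12\langle U,QU\rangle-\sum_{i\in\mathcal B}I(U_i)$$
over profiles that take values in $[0,\psi(1)]$ and vanish outside $\mathcal B$.

The profile equal to $\psi(1)$ on $\mathcal B$ has $\mathcal E=|\mathcal B|\bigl(W(\psi(1))-o(1)\bigr)$ as the sides of the box grow. By (18), we can fix a box for which $\mathcal E(U)>|\mathcal B|W_*$. On the other hand, $\langle U,QU\rangle\le\langle U,U\rangle$ gives $\mathcal E(U)\le\sum_{i\in\mathcal B}W(U_i)$. So $U$ exceeds $1-\eta$ at some room, which we translate to the origin.

The matrix $Q$ is symmetric with zero diagonal. For $i\in\mathcal B$, the value $U_i$ therefore maximizes $y\mapsto y\,(QU)_i-I(y)$ on $[0,\psi(1)]$. If $U_i>0$, the left derivative of this function at $U_i$ is nonnegative, which means that
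$$(QU)_i\ge\bigl|\{x\in[0,1]:\psi(x)<U_i\}\bigr| .$$
Since $\psi$ is nondecreasing and $\psi(1)\ge U_i$, we obtain
$$U_i\le\psi\bigl((QU)_i+\varepsilon\bigr)=\Psi\bigl((QU)_i-\varepsilon\bigr).\tag{19}$$
This also holds trivially where $U_i=0$.

**The profile spreads.** For a unit coordinate vector $e$, comparing the neighborhoods of $i$ and $i\pm e$ gives
$$\bigl|(QU)_{i\pm e}-(QU)_i\bigr|\le\frac{(2R+1)^{\nu-1}+1}{(2R+1)^\nu-1}\le\frac1R\le\varepsilon .$$
By (19), $\Lambda U$ dominates $U$ and each of its unit translates. The map $\Lambda$ preserves order and commutes with translations. So $\Lambda^kU$ dominates every translate of $U$ by a vector of $\ell^1$ norm at most $k$.

Take $K=\nu R$, and let $U^o$ be the translate of $\Lambda^KU$ by $o$. This profile has bounded support, and (P1) and (P2) follow from the previous paragraph. It exceeds $1-\eta$ in every room that $o$ reads, which gives (P3). All profiles involved have bounded support, so the same inequalities hold on every sufficiently large torus. Lemmas 1 and 2 prove Theorem 3(b). ∎

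### A.7 Proof of Theorem 4

We apply Lemma 1 with $n=1$, $L=\nu$, and $\mathcal H(o)=o+\{0,1\}^\nu$.

First let $r=1$, so that $v=0$. Each agent in a cube $\mathcal H(o)$ has half of its neighbors in that cube. If $o$ is settled, these agents never face an incorrect majority, and reconsideration never harms them. A settled room therefore stays settled.

Let $o$ be settled and let $o'$ be adjacent to it. Every agent of $\mathcal H(o')$ reads a member of $\mathcal H(o)$. Whatever the other agents do, it holds the correct belief after one round with probability at least $(1-c)\rho/(2\nu)$. It then states and keeps that belief with probability at least $1-c$. Updates are conditionally independent, so each pair of rounds settles $o'$ with probability at least
$$\bigl((1-c)^2\rho/(2\nu)\bigr)^{2^\nu}.$$
Hence there is $b>0$ such that, for every $T\ge2$, the room $o'$ is unsettled after $T$ rounds with probability at most $e^{-2bT}$.

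Fix $T\ge\max\{2,T_0\}$, with $T_0$ taken from Lemma 1 for this $b$. For $o'\in B(o,1)$, the probability that $o'$ is unsettled after $T$ rounds depends only on the starting state in a ball of fixed radius. For each of the finitely many such states, this probability is a polynomial in $r$, and it does not depend on $m$ once $m$ is large. By continuity, there is $r_0<1$ such that it is at most $e^{-bT}$ whenever $o$ starts settled and $r\ge r_0$. Lemma 1 now gives the theorem with $C=2T$. ∎
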